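# Model-Free Error Propagation in Gossip-Based Distributed Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much accuracy a Bayesian filter can lose when a sensor network fuses its data with finitely many gossip iterations. The main bounds hold for every hidden Markov model with conditionally independent sensors and finite mutual information between signal and observations. They need no mixing, observability or boundedness conditions. Errors are summed over time, averaged over nodes, and compared with this mutual information, which is the logarithmic prediction risk of the centralized filter. For a symmetric, positive semidefinite gossip matrix on a connected network, one network quantity Θ governs the loss. With any number of iterations per time step, even one, a suitably scaled filter that gossips log-posteriors has Hellinger tracking risk at most 2 + 3Θ times the mutual information. No scaling improves this order by more than a logarithm. When Θ ≤ 1/2, the worst-case relative excess in prediction risk, at the best scaling, is of exact order Θ. For synchronized filters we find the worst-case prediction risk ratio exactly. It is the reciprocal of the smallest sensor exponent if all exponents lie in (0, 1], and it is infinite if one exceeds 1. Synchronizing by max-gossip after inexact averaging also makes it infinite. Under one-step mixing and likelihoods bounded above and below, the upper bounds on both risks extend to N particles at an additive cost O(1/N) per step.**

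***Index Terms*—Communication overhead, consensus, distributed nonlinear filtering, gossip algorithms, mutual information, particle filters.**

## I. Introduction

Bayesian filters and their particle approximations estimate the state of a dynamical system from noisy measurements. In a sensor network, the likelihood needed for each update is a product of factors held by different nodes. Gossip-based filters approximate this product by repeated local averaging of logarithms [1], [3]. The averaging must stop before the next measurement arrives, so every update contains an error.

Datta Gupta, Coates and Rabbat [1] showed that these errors do not accumulate when the signal mixes uniformly in $m$ steps and the likelihood is bounded below by $\epsilon_G$. If the log-likelihood has relative error $\delta$, gossip contributes

$$\frac{2m}{\epsilon_M^{3}\,\epsilon_G^{2m-1}}\;\delta\,|\log\epsilon_G| \tag{1}$$

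to their time-uniform bound, where $\epsilon_M$ is the mixing constant. This does not cover static parameters, random walks on unbounded spaces, or unbounded log-likelihoods. Moreover, $\epsilon_G$ is typically exponentially small in the number of sensors. The bound therefore leaves a design question open: can the amount of gossip be chosen from the network alone, with a guarantee for every tracking problem?

We show that it can, provided errors are summed over time and measured against the mutual information $I_T$ between signal and observations. We assume conditionally independent sensors, $I_T<\infty$, and a symmetric, positive semidefinite, irreducible gossip matrix $A$. With $n$ nodes and $\ell$ iterations per time step, the relevant quantity is

$$\Theta\overset{\text{def}}{=}\max_j\sum_{k\ge1}\left(n\,[A^{k\ell}]_{jj}-1\right). \tag{2}$$

The contributions are as follows.

1. For every $\ell\ge1$, gossip on log-posteriors with a suitable gain has node-averaged tracking risk at most $(2+3\Theta)I_T$. On every such network, this order is optimal over all gains up to a factor $\log(2+\Theta)$.
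2. If every sensor likelihood enters with an exponent in $[1-\delta,1]$, the prediction risk is at most $I_T/(1-\delta)$. This constant cannot be improved.
3. No model-free bound exists if any exponent exceeds one, or if inexact averages are synchronized by max-gossip. The scheme in [1, Sec. IV] has both features, and both are easy to remove.
4. The risk bounds in items 1 and 2 extend to particle filters under the conditions of [1] with $m=1$. The constants $\epsilon_M$ and $\epsilon_G$ then appear only in the sampling term.

### A. Paper Organization

Section II defines the filters and the risks. Section III states the results, and Section IV translates them into numbers of gossip iterations. The upper bounds are proved in Section V and the lower bounds in Section VI. Section VII reviews related work, and Section VIII concludes.

### B. Notation

We write $\nu(h)=\int h\,d\nu$ and $\operatorname{osc}(h)=\sup h-\inf h$. Relative entropy is denoted by $\mathrm{KL}(\cdot\|\cdot)$. For $v\in\mathbb R^n$, $\|v\|$ is the Euclidean norm and $\bar v$ is the average of the entries. Vector inequalities are entrywise, and a scalar added to a vector is added to each entry. The matrix $J$ has all entries equal to $1/n$. Logarithms are natural unless stated otherwise, and $0^0=1$.

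## II. Background and Problem Formulation

### A. The Filtering Problem

The signal $(X_t)_{t\ge1}$ is a Markov chain on standard Borel spaces, with initial law $\eta_1$ and transition kernels $M_t$. There are $n\ge2$ sensors. Given the signal, the measurements $Y_{j,t}$ are independent, with densities $p_{j,t}(\cdot\,|X_t)$. A sensor may be uninformative. The potential functions are

$$G_{j,t}(x)=p_{j,t}(Y_{j,t}|x),\qquad G_t=\prod_jG_{j,t}.$$

Let $Y_t$ collect the measurements at time $t$, and let $p_t(\cdot\,|x)$ be their joint density. The centralized filter is

$$\pi_t(dx)=\frac{G_t(x)\,\eta_t(dx)}{\eta_t(G_t)},\qquad \eta_{t+1}=\pi_tM_{t+1}.$$

We identify distributions of the state with their densities with respect to $m_t$, the law of $X_t$. Define

$$\iota_t=\mathbb E\log\frac{G_t(X_t)}{\eta_t(G_t)},\qquad I_T=\sum_{t=1}^T\iota_t .$$

By the chain rule, $I_T$ is the mutual information $I(X_{1:T};Y_{1:T})$.

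### B. Gossip-Based Filters

Let $B=A^\ell$, with entries $b_{ij}$ and largest entry $b_*$. Given exponents $w_{ij}\ge0$, node $i$ starts from $\widehat\eta_{i,1}=\eta_1$ and computes

$$\widehat\pi_{i,t}(x)\propto\prod_j\widehat\eta_{j,t}(x)^{b_{ij}}\,G_{j,t}(x)^{w_{ij}},\qquad \widehat\eta_{i,t+1}=\widehat\pi_{i,t}M_{t+1}. \tag{3}$$

Two cases are of interest.

- *Pooled filter:* $w_{ij}=\gamma b_{ij}$ for a gain $\gamma>0$. Node $j$ initializes gossip with $\log\widehat\eta_{j,t}+\gamma\log G_{j,t}$, and the nodes need not agree. The case $\gamma=1$ is consensus on posteriors [4]. Other gains are used in [5], [7].
- *Synchronized filter:* $w_{ij}=w_j$ for all $i$. All nodes hold the same law and use the potential $\prod_jG_{j,t}^{w_j}$. One obtains $w_j=\gamma b_{1j}$ by gossiping $\gamma\log G_{j,t}$ and then letting every node adopt the result of node 1.

The scheme in [1, Sec. IV] reaches agreement by max-gossip instead. Its common potential is

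$$\widehat G_t(x)=\max_i\prod_jG_{j,t}(x)^{\gamma b_{ij}}, \tag{4}$$

with $\gamma=n$.

### C. Particle Approximations

At time $t$, the nodes use a common seed to draw $N$ independent particles from a proposal $\nu_tM_t$, or from $\eta_1$ if $t=1$. The probability measure $\nu_t$ is common to the nodes and determined by the past. Node $i$ weights each particle by the product in (3) divided by the proposal density. It normalizes the weights and applies $M_{t+1}$ to the weighted cloud to obtain $\widehat\eta_{i,t+1}$.

Each gossip message then consists of $N$ numbers. A fixed $\nu_t$ gives a marginal particle filter [20] that requires no agreement on weights. For the synchronized filter, taking $\nu_t$ to be the previous weighted cloud gives the bootstrap filter.

### D. Measures of Error

The *prediction risk* is

$$R_T=\frac1n\sum_{i}\sum_{t=1}^Tr_{i,t},\qquad r_{i,t}=\mathbb E\log\frac{G_t(X_t)}{\widehat\eta_{i,t}(G_t)} .$$

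The difference $r_{i,t}-\iota_t$ is the expected relative entropy between the optimal forecast of $Y_t$ and the forecast of node $i$. Thus $R_T\ge I_T$, with equality for the centralized filter.

To measure how far the estimated state is from the true one, we use the squared Hellinger distance between the joint measurement laws,

$$H_t^2(x,x')=1-\int\sqrt{p_t(y|x)\,p_t(y|x')}\,dy .$$

For measurements $g(x)$ in standard Gaussian noise, it equals $1-\exp(-\|g(x)-g(x')\|^2/8)$. The *tracking risk* is

$$S_T=\sum_{t=1}^T\mathbb E s_t,\qquad s_t=\frac1n\sum_i\int H_t^2(x,X_t)\,\widehat\eta_{i,t}(dx).$$

A node is thus charged for any error that the sensors could jointly detect, including errors invisible to its neighbors.

For a given network and filter, the worst-case ratios are

$$\mathsf R=\sup\frac{R_T}{I_T},\qquad \mathsf S=\sup\frac{S_T}{I_T}.$$

The suprema are over all models and horizons with $0<I_T<\infty$.

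## III. Bounds on the Propagated Error

### A. Regularity Conditions and Assumptions

The following assumption is in force throughout.

*Assumption 1:* The matrix $A$ is symmetric, stochastic, irreducible and positive semidefinite. Also, $I_T<\infty$ for all $T$.

Any symmetric stochastic matrix becomes positive semidefinite when it is averaged with the identity. We write $\lambda<1$ for the second largest eigenvalue of $B$.

The next two conditions are those of [1], [2] with $m=1$. They are used only where named.

- Condition $(M)$: There is $\epsilon_M>0$ such that $M_t(x,\cdot)\ge\epsilon_MM_t(x',\cdot)$ for all $t,x,x'$.
- Condition $(G)$: After scaling by factors that do not depend on $x$, the potentials satisfy $G_{j,t}\le1$ and $G_t\ge\epsilon_G>0$.

### B. Main Results

All results except Theorem 4 concern filters without sampling error. The first applies to any number of gossip iterations.

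**Theorem 1:** Consider the pooled filter.

(a) Let $0<\gamma<1/b_*$, and set

$$\gamma_0=2\min\{\gamma,\,1/b_*-\gamma\},\qquad \tau=1+2\Theta+n/\gamma_0 .$$

Then $S_T\le\tau I_T$ for every model and every $T$. The tracking risk of each individual node is at most $2(n+\tau)I_T$. In particular, the gain $\gamma=1/(2b_*)$ gives

$$S_T\le(2+3\Theta)\,I_T .$$

(b) There is a universal constant $c>0$ such that, for every gain $\gamma>0$,

$$\mathsf S\ge c\,(1+\Theta)\max\left\{1-\lambda,\ \frac1{\log(2+\Theta)}\right\}.$$

Since $b_*<1$, part (a) includes consensus on posteriors with one exchange per time step.

Under Condition $(G)$, part (a) also compares $S_T$ with the tracking risk $S_T^*$ of the centralized filter. For $0\le u\le1/\epsilon_G$ one has the standard inequality

$$u\log u-u+1\le(2+|\log\epsilon_G|)(\sqrt u-1)^2 .$$

Together with convexity of relative entropy, it gives $I_T\le(4+2|\log\epsilon_G|)S_T^*$. Hence $S_T\le\tau(4+2|\log\epsilon_G|)S_T^*$, with no condition on the signal.

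For countable state spaces there is an associated exponential inequality, valid along each trajectory of the signal.

**Corollary 1:** In Theorem 1(a), suppose the state spaces are countable, and let $P(x_{1:T})$ be the prior probability of a path. For every $u>0$, almost surely,

$$\mathbb P\left\{\exists T:\ \sum_{t=1}^Ts_t\ge\tau\left(\log\frac1{P(X_{1:T})}+u\right)\ \middle|\ X\right\}\le e^{-u}.$$

The second theorem applies once every sensor influences every node.

**Theorem 2:** Consider the filter (3).

(a) If all $w_{ij}\in[1-\delta,1]$, where $0\le\delta<1$, then for every model and every $T$,

$$R_T\le\frac{I_T}{1-\delta},\qquad \frac1n\sum_i\mathbb E\,\mathrm{KL}(\pi_T\|\widehat\pi_{i,T})\le\delta I_T .$$

(b) If all $w_{ij}\in(0,1]$, then $\mathsf R\ge\max_j\left(n/\sum_iw_{ij}\right)$.

Consequently, a synchronized filter with all $w_j\in(0,1]$ has

$$\mathsf R=\frac1{\min_jw_j}.$$

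The same analysis bounds weak-sense errors of the kind studied in [1].

**Corollary 2:** Suppose all $w_{ij}\in[1-\delta,1]$, where $0\le\delta<1$.

(a) If the Dobrushin coefficients of the kernels $M_t$ are at most $\beta<1$, then for $\|h_t\|_\infty\le1$,

$$\sup_{i,t}\mathbb E\left|[\widehat\pi_{i,t}-\pi_t](h_t)\right|^2\le\frac{2\delta\,\sup_t\iota_t}{1-\beta}.$$

(b) Let the filter be synchronized and the signal arbitrary. If $h_t(x)=\mathbb E\{F_t(Y_{t:t+k-1})\,|\,X_t=x\}$ with $\|F_t\|_\infty\le1$, then

$$\sum_{t=1}^T\mathbb E\left|[\widehat\eta_{i,t}-\eta_t](h_t)\right|^2\le\frac{2k\delta}{1-\delta}\,I_{T+k-1}.$$

Part (a) gives an $L_2$ error of order $\sqrt\delta$, which is weaker in $\delta$ than (1), but it needs no bound on the likelihood. The test functions in part (b) are observable functions in the sense of [19].

The next result shows that errors in the two directions have very different effects.

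**Theorem 3:** We have $\mathsf R=\mathsf S=\infty$ in each of the following cases:

(a) the filter is (3) and some $w_{ij}>1$;

(b) all nodes use the potential (4), with any $\gamma>0$, and $B\ne J$.

Time-homogeneous models with finitely many states and measurement values suffice in both cases.

The customary gain $\gamma=n$ puts the pooled filter in case (a) whenever $B\neq J$. Theorem 3 does not conflict with [1], whose constants depend on the model.

**Theorem 4:** Suppose Conditions $(M)$ and $(G)$ hold, and let $\Lambda=\epsilon_M^{-4}\epsilon_G^{-1}$. For the particle filters of Section II-C, the bounds on the tracking risks in Theorem 1(a) and on $R_T$ in Theorem 2(a) hold with $I_T$ replaced by

$$I_T+\Lambda T/N .$$

## IV. Gossip Communication Overhead and Error Bounds

Let $1=\lambda_1>\lambda_2=\lambda\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $B$, with orthonormal eigenvectors $\phi_k$. Define

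$$Z=\sum_{k\ge1}(B^k-J)=\sum_{k=2}^n\frac{\lambda_k}{1-\lambda_k}\,\phi_k\phi_k^\top , \tag{5}$$

so that $\Theta=n\max_jZ_{jj}$.

**Lemma 1:** Let $\theta=nb_*-1$. Then $|nb_{ij}-1|\le\theta$ for all $i,j$, and

$$(1-\lambda)\Theta\le\theta\le\Theta,\qquad \frac1{1-\lambda}\le1+\Theta,\qquad \theta\le(n-1)\lambda .$$

*Proof:* The matrix $B-J=\sum_{k\ge2}\lambda_k\phi_k\phi_k^\top$ is positive semidefinite, so an entry of largest modulus lies on its diagonal. This entry is $\theta/n$. Comparing its diagonal with that of (5) gives the first pair of inequalities. Next, $\Theta\ge\operatorname{tr}Z\ge\lambda/(1-\lambda)$. The last inequality follows from $n\sum_{k\ge2}\phi_k(j)^2=n-1$. ∎

**Corollary 3:** If $\Theta<1$, the pooled filter satisfies

$$1+\frac{\Theta}{1+\Theta}\le\inf_{\gamma>0}\mathsf R\le1+\frac{2\Theta}{1-\Theta}.$$

*Proof:* By Lemma 1, all $b_{ij}$ are positive. For $\gamma=1/b_*$, the exponents lie in $[(1-\theta)/(1+\theta),1]$, and Theorem 2(a) gives the upper bound. For $\gamma\le1/b_*$, Theorem 2(b) gives $\mathsf R\ge n/\gamma\ge1+\theta\ge1+\Theta/(1+\Theta)$. Larger gains are excluded by Theorem 3(a). ∎

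Let $\rho_A$ be the second largest eigenvalue of $A$, so that $\lambda=\rho_A^\ell$. For $0<\epsilon\le1$, take $\gamma=1/b_*$ and

$$\ell\ge\frac{\log(3n/\epsilon)}{\log(1/\rho_A)} .$$

Then $\theta\le\epsilon/3$, so both filters of Section II-B satisfy $R_T\le(1+\epsilon)I_T$ for all models simultaneously.

Theorem 1 describes what happens with fewer iterations. For $\ell=1$, the number $\Theta+n-1$ is the largest mean hitting time of a node by the random walk $A$ started from the uniform law [21, Ch. 2]. On a vertex-transitive weighted network, $\Theta=\sum_{k\ge2}\lambda_k/(1-\lambda_k)$. For lazy nearest-neighbor weights, this gives the following orders.

| Network | Range | Order of $1+\Theta$ |
|---|---|---|
| Ring | $1\le\ell\le n^2$ | $n^2/\ell$ |
| Two-dimensional square torus | $1\le\ell\le n$ | $(n/\ell)\log(2n/\ell)$ |

The two bounds of Theorem 1 match up to a universal constant once $\ell\ge1/(1-\rho_A)$. On networks whose spectral gap is bounded below, they match up to a constant for every $\ell$.

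## V. Analysis

The proofs rest on a balance equation. The normalizing constants in (3) are small when nodes disagree or when their estimates conflict with the measurements. The balance shows that the mutual information limits how small they can be in total.

### A. Preliminary Results

Let $\mathbb E_t$ denote conditional expectation given the whole signal and $Y_{1:t-1}$. Define

$$L_{j,t}(x)=\frac{G_{j,t}(x)}{G_{j,t}(X_t)},\qquad L_t=\prod_jL_{j,t},\qquad \kappa(w)=2\min\{w,1-w\}.$$

The denominators are almost surely positive.

**Lemma 2:** There are numbers $q_j(x)\ge0$, depending only on $t$, $x$ and $X_t$, with $\sum_jq_j(x)=H_t^2(x,X_t)$, such that for all $w\in[0,1]^n$,

$$\mathbb E_t\prod_jL_{j,t}(x)^{w_j}\le1-\sum_j\kappa(w_j)\,q_j(x).$$

*Proof:* Let $p=p_{j,t}(\cdot|X_t)$, $p'=p_{j,t}(\cdot|x)$ and $e_j=1-\int\sqrt{pp'}$. For $w\le1/2$, the arithmetic-geometric mean inequality gives

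$$(p')^wp^{1-w}\le2w\sqrt{pp'}+(1-2w)p .$$

For $w\ge1/2$, exchange the roles of $p$ and $p'$. In both cases, $\mathbb E_tL_{j,t}(x)^w\le1-\kappa(w)e_j$.

By conditional independence, the expectation in the lemma is at most

$$\prod_j\big(1-\kappa(w_j)e_j\big)=1-\sum_j\kappa(w_j)e_j\prod_{k<j}\big(1-\kappa(w_k)e_k\big).$$

Since $\kappa\le1$, the claimed bound holds with $q_j=e_j\prod_{k<j}(1-e_k)$. These numbers sum to $1-\prod_j(1-e_j)=H_t^2(x,X_t)$. ∎

Now define

$$z_{i,t}=\int\prod_j\widehat\eta_{j,t}^{\,b_{ij}}L_{j,t}^{w_{ij}}\,dm_t,\qquad D_{i,t}=-\mathbb E\log z_{i,t},$$

$$K_{i,t}=\mathbb E\,\mathrm{KL}(\pi_t\|\widehat\pi_{i,t}),\qquad K^-_{i,t}=\mathbb E\,\mathrm{KL}(\eta_t\|\widehat\eta_{i,t}).$$

**Lemma 3:** If all $w_{ij}\in[0,1]$, then (3) is almost surely well defined, these quantities are finite, and

$$K_{i,t}+D_{i,t}=\sum_jb_{ij}K^-_{j,t}+\iota_t . \tag{6}$$

Consequently,

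$$\bar K_T+\sum_{t=1}^T\bar D_t\le I_T . \tag{7}$$

*Proof:* We have $K^-_{j,1}=0$. Suppose all $K^-_{j,t}$ are finite. Lemma 2 and the inequality $\prod_j\widehat\eta_{j,t}^{\,b_{ij}}\le\sum_jb_{ij}\widehat\eta_{j,t}$ give $\mathbb E_tz_{i,t}\le1$. Each $\widehat\eta_{j,t}$ is positive $\eta_t$-almost everywhere, so the integrand defining $z_{i,t}$ is positive $\pi_t$-almost everywhere. Hence $0<z_{i,t}<\infty$ almost surely.

Since $L_{j,t}(X_t)=1$,

$$\log\frac{\pi_t(X_t)}{\widehat\pi_{i,t}(X_t)}-\log z_{i,t}=\sum_jb_{ij}\log\frac{\eta_t(X_t)}{\widehat\eta_{j,t}(X_t)}-\log\eta_t(L_t). \tag{8}$$

The conditional law of $X_t$ is $\eta_t$ given $Y_{1:t-1}$, and it is $\pi_t$ given $Y_{1:t}$. The right side of (8) is therefore integrable, and its mean is the right side of (6). Both terms on the left have integrable negative parts, so both are integrable. Their means are $K_{i,t}$ and $D_{i,t}$. This proves (6).

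The data processing inequality gives $K^-_{i,t+1}\le K_{i,t}$, which completes the induction. Finally, average (6) over $i$, using that $B$ is doubly stochastic, and sum over $t$ to obtain (7). ∎

The network enters through the quadratic forms

$$Q_j(f)=\|f\|^2-\|Bf\|^2+\gamma_0\,(B^2f)_j^2,\qquad f\in\mathbb R^n .$$

**Lemma 4:** For all $f$, $i$ and $j$,

$$\|f\|^2\le\tau\,Q_j(f),\qquad nf_i^2\le2(n+\tau)\,Q_j(f).$$

*Proof:* Write $f=\bar f+g$, and let

$$\mathcal E=\|f\|^2-\|Bf\|^2=\sum_{k\ge2}(1-\lambda_k^2)(\phi_k^\top g)^2 .$$

Lemma 1 gives $\|g\|^2\le(1+\Theta)\mathcal E$. The Cauchy–Schwarz inequality and (5) give

$$(B^2g)_j^2\le\mathcal E\sum_{k\ge2}\frac{\lambda_k^4\,\phi_k(j)^2}{1-\lambda_k^2}\le\frac\Theta n\,\mathcal E,\qquad g_i^2\le\mathcal E\sum_{k\ge2}\frac{\phi_k(i)^2}{1-\lambda_k^2}\le\Big(1+\frac\Theta n\Big)\mathcal E .$$

Since $\bar f=(B^2f)_j-(B^2g)_j$, another application of Cauchy–Schwarz yields

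$$\bar f^{\,2}\le(1/\gamma_0+\Theta/n)\,Q_j(f).$$

The first claim follows from $\|f\|^2=n\bar f^{\,2}+\|g\|^2$.

Similarly, $f_i=(B^2f)_j+\big(g_i-(B^2g)_j\big)$, and the square of the second term is at most $(2+4\Theta/n)\mathcal E$. Thus $f_i^2\le(1/\gamma_0+2+4\Theta/n)Q_j(f)$, which implies the second claim. ∎

### B. Proof of Theorem 1(a) and Corollary 1

Fix $t$. Let $f=f(x)$ have entries $f_i=\sqrt{\widehat\eta_{i,t}(x)}$, so that $\int\|f\|^2dm_t=n$. By the arithmetic-geometric mean inequality,

$$\prod_j\widehat\eta_{j,t}^{\,b_{ij}}\le(Bf)_i^2 .$$

Also $\kappa(\gamma b_{ij})\ge\gamma_0b_{ij}$, because $1-\gamma b_{ij}\ge(1/b_*-\gamma)b_{ij}$. Lemma 2 now gives

$$n-\sum_i\mathbb E_tz_{i,t}\ge\int\Big(\|f\|^2-\|Bf\|^2+\gamma_0\sum_jq_j\sum_ib_{ij}(Bf)_i^2\Big)dm_t .$$

Jensen's inequality gives $\sum_ib_{ij}(Bf)_i^2\ge(B^2f)_j^2$. Moreover, $\sum_jq_j\le1$ and $\|Bf\|\le\|f\|$. Therefore, by Lemma 4,

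$$n-\sum_i\mathbb E_tz_{i,t}\ge\int\sum_jq_j\,Q_j(f)\,dm_t\ge\frac1\tau\int H_t^2(x,X_t)\|f\|^2\,dm_t=\frac{n\,s_t}{\tau}. \tag{9}$$

Since $-\log z\ge1-z$, we obtain $\bar D_t\ge\mathbb Es_t/\tau$. Then (7) gives $S_T\le\tau I_T$.

Using the second inequality of Lemma 4 in (9) gives the bound for an individual node. For $\gamma=1/(2b_*)$, Lemma 1 gives $n/\gamma_0=nb_*\le1+\Theta$, so $\tau\le2+3\Theta$. This proves Theorem 1(a).

For Corollary 1, let $\zeta_t=\prod_iz_{i,t}^{1/n}$. By (9),

$$\mathbb E_t\zeta_t\le1-s_t/\tau\le e^{-s_t/\tau}.$$

Given the signal, $\prod_{t\le T}\zeta_te^{s_t/\tau}$ is thus a nonnegative supermartingale with initial value one.

Now regard the laws as probability mass functions. This does not change $z_{i,t}$. We have

$$\zeta_t\prod_i\widehat\pi_{i,t}(X_t)^{1/n}=\prod_i\widehat\eta_{i,t}(X_t)^{1/n},$$

and $\widehat\eta_{i,t+1}(X_{t+1})\ge\widehat\pi_{i,t}(X_t)M_{t+1}(X_t,X_{t+1})$. Iterating these relations and using $\widehat\pi_{i,T}(X_T)\le1$ gives $\prod_{t\le T}\zeta_t\ge P(X_{1:T})$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

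### C. Proof of Theorem 2(a) and Corollary 2

Write $w_{ij}=1-\delta+\delta w'_{ij}$ with $w'_{ij}\in[0,1]$, and let $L'_{i,t}=\prod_jL_{j,t}^{w'_{ij}}$. Hölder's inequality gives

$$z_{i,t}\le\prod_k\Big(\widehat\eta_{k,t}(L_t)^{1-\delta}\;\widehat\eta_{k,t}(L'_{i,t})^{\delta}\Big)^{b_{ik}} .$$

By Lemma 2 and Jensen's inequality, $\mathbb E\log\widehat\eta_{k,t}(L'_{i,t})\le0$. By definition, $-\mathbb E\log\widehat\eta_{k,t}(L_t)=r_{k,t}$. Hence

$$D_{i,t}\ge(1-\delta)\sum_kb_{ik}r_{k,t}\ge(1-\delta)\iota_t . \tag{10}$$

Substitution in (7) yields $\bar K_T+(1-\delta)R_T\le I_T$. Since $\bar K_T\ge0$ and $R_T\ge I_T$, both claims of Theorem 2(a) follow.

For Corollary 2(a), we use the fact that a kernel $M$ with Dobrushin coefficient at most $\beta$ satisfies $\mathrm{KL}(\mu M\|\nu M)\le\beta\,\mathrm{KL}(\mu\|\nu)$ [18]. With (6) and (10), and setting $K_{i,0}=0$, this gives

$$\max_iK_{i,t}\le\beta\max_iK_{i,t-1}+\delta\iota_t .$$

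Iterate this inequality. Then apply Pinsker's inequality in the form $|[\mu-\nu](h)|^2\le2\,\mathrm{KL}(\mu\|\nu)$ for $\|h\|_\infty\le1$.

For Corollary 2(b), divide time into blocks of length $k$, allowing a shorter first block. The signal blocks form a Markov chain observed by $nk$ conditionally independent sensors, where the first block is padded with uninformative ones. The synchronized filter of this model reproduces the original filter at block boundaries.

By Theorem 2(a), the expected relative entropies between the optimal and approximate forecasts, summed over blocks that start by time $T$, total at most $\delta I_{T+k-1}/(1-\delta)$. Apply Pinsker's inequality to $F_t$ for each full block, and sum over the $k$ possible alignments. ∎

### D. Proof of Theorem 4

Let $\widehat\eta_{i,t}$ be the predicted laws of the particle filter. Let $\widehat\pi_{i,t}$ be their exact update by the first formula in (3), before sampling. Particles from earlier steps depend only on earlier measurements and independent random numbers. After we include them in the conditioning, the proofs of (6), (9) and (10) are unchanged. It therefore suffices to prove

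$$K^-_{i,t+1}\le K_{i,t}+\Lambda/N , \tag{11}$$

since (7) then holds with $I_T+\Lambda T/N$ on its right side.

By Condition $(M)$, the kernel $M_{t+1}$ has a density $k(x,x')\in[\epsilon_M,1/\epsilon_M]$ with respect to $m_{t+1}$. The ratio of each $\widehat\eta_{j,t}$ to the proposal density lies in the same interval. By Condition $(G)$, $\prod_jG_{j,t}^{w_{ij}}\in[\epsilon_G,1]$.

Condition on the signal, on $Y_{1:t}$ and on the earlier particles. Let $V$ be the density of $\widehat\pi_{i,t}$ with respect to the proposal, and set

$$U(x)=\frac{V(x)\,k(x,X_{t+1})}{(\widehat\pi_{i,t}M_{t+1})(X_{t+1})}.$$

Both functions have mean one under the proposal. By the preceding bounds, $a\le U\le\Lambda a$ for some $a>0$. If $U_N$ and $V_N$ are their averages over the particles, then

$$\frac{\widehat\eta_{i,t+1}(X_{t+1})}{(\widehat\pi_{i,t}M_{t+1})(X_{t+1})}=\frac{U_N}{V_N}.$$

Jensen's inequality gives $\mathbb E\log V_N\le0$. Furthermore,

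$$-\log u\le\frac1u-1=(1-u)+\frac{(1-u)^2}{u},$$

and $\operatorname{Var}U\le\mathbb EU^2\le\Lambda a$. Hence $-\mathbb E\log U_N\le\Lambda/N$. It follows that

$$K^-_{i,t+1}\le\mathbb E\,\mathrm{KL}(\pi_tM_{t+1}\|\widehat\pi_{i,t}M_{t+1})+\Lambda/N ,$$

and data processing gives (11). ∎

## VI. Worst-Case Examples

Each model below has one informative sensor $j$. We repeatedly use two facts. First, $I_T$ is at most the entropy of $X_{1:T}$. Second, every term of either risk has nonnegative conditional expectation given the signal, so we may restrict attention to an event determined by the signal.

### A. Proof of Theorem 3(a)

Suppose column $j$ of $(w_{ij})$ has an entry greater than one. The states are $0$, $\mathsf a$, $\mathsf e$ and $1,\dots,d$. Let $\nu$ give mass $1/2$ to $\mathsf a$, mass $1/4$ to $\mathsf e$, and mass $1/(4d)$ to each of $1,\dots,d$. With probability $1-\epsilon$, the signal is identically $0$. Otherwise it is an independent sequence with law $\nu$.

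In states $0$ and $\mathsf a$, sensor $j$ reports a uniform element of $\{1,\dots,d\}$. In every other state, it reports the state itself.

On the event $X\equiv0$, each $\widehat\eta_{i,t}$ is a mixture of $\nu$ and the point mass at $0$. The log-odds in favor of $\nu$ satisfy $u_{t+1}=Bu_t+a$, where

$$a_i=\log\left(\tfrac12+\tfrac14d^{\,w_{ij}-1}\right)$$

if $w_{ij}>0$, and $a_i=0$ otherwise. Every $a_i$ is at least $-\log2$, and one of them tends to infinity with $d$. Fix $d$ so that $\bar a>0$.

Since $\lambda<1$, we have $u_{i,t}=t\bar a+O(1)$. Thus $\widehat\eta_{i,t}\to\nu$ at every node. The limiting tracking loss is at least $\nu(\mathsf e)=1/4$, and the limiting prediction loss is $\log(4/3)>1/4$. Therefore

$$\liminf_{T\to\infty}\frac{\min\{R_T,S_T\}}T\ge\frac{1-\epsilon}4,\qquad I_T\le\log2+\epsilon T\log(d+2).$$

Let $T\to\infty$ and then $\epsilon\to0$. ∎

### B. Proof of Theorem 3(b)

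Since $B\neq J$, some column $j$ is not constant. Let $w_+>w_-$ be the largest and smallest values of $\gamma b_{ij}$ in that column. The signal is constant in time and uniform on $\{3/4,\,x_1\}$, where $x_1\in(3/4,1)$. Sensor $j$ reports a Bernoulli variable with mean $X_t$. The other sensors report fair bits, and the potentials are the probability mass functions.

The potential (4) becomes

$$\log\widehat G_t(x)=\max_i\{\gamma b_{ij}\log(2G_{j,t}(x))\}-\gamma\log2 .$$

The maximum uses $w_+$ when $Y_{j,t}=1$ and $w_-$ when $Y_{j,t}=0$. When the true state is $3/4$, the mean of $\log\widehat G_t(x)$ is, up to a constant,

$$F(x)=\tfrac34w_+\log x+\tfrac14w_-\log(1-x).$$

Since $F'(3/4)=w_+-w_->0$, we can choose $x_1$ with $F(x_1)>F(3/4)$. By the law of large numbers, the filter then concentrates almost surely on the wrong state $x_1$. Both risks grow linearly in $T$, while $I_T\le\log2$. ∎

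### C. Proof of Theorem 2(b)

Let $w$ be column $j$ of $(w_{ij})$, and let $k$ be large. The signal is constant in time. It equals $*$ with probability $1/k$, and is otherwise uniform on $\{1,\dots,2^k\}$. Sensor $j$ behaves as follows.

- At time 1, it reports the state if the state is not $*$, and a uniform element of $\{1,\dots,2^k\}$ otherwise.
- At later times, it reports $0$ if the state is not $*$, and a fair bit otherwise.

Work on the event $X\ne*$. The first prediction loss is $k\log2$. After the first update, each node's law is supported on $\{X,*\}$. The base-2 posterior log-odds of $*$ satisfy

$$u_1=k(1-w)-\log_2(k-1),\qquad u_t=Bu_{t-1}-w .$$

Thus

$$u_{i,t}=k(1-\bar w)-(t-1)\bar w+O(\log k+k\lambda^{t-1}).$$

As $k\to\infty$, the log-odds tend to infinity uniformly over

$$\sqrt k\le t\le k(1-\bar w)/\bar w-\sqrt k .$$

After each such time, every node incurs prediction loss $\log2-o(1)$. For $T=\lceil k/\bar w\rceil$, we conclude that

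$$R_T\ge(1-o(1))\frac{k\log2}{\bar w},\qquad I_T\le\log(2^k+1).$$

Hence $\mathsf R\ge1/\bar w$. ∎

In this example $\sum_{t\ge2}\iota_t$ is at most the entropy of the event $\{X=*\}$, which tends to zero. When $\bar w<1$, the comparison between $r_{i,t}$ and $\iota_t$ therefore cannot hold at each time separately.

### D. Proof of Theorem 1(b)

By Theorem 3(a), we may assume $\gamma\le1/b_*$. Choose $j$ with $Z_{jj}=\Theta/n$.

The signal starts uniformly on $\{1,\dots,d\}$ and is redrawn uniformly with probability $\epsilon$ at each step. Sensor $j$ reports $d$ independent bits. The bit indexed by $X_t$ has mean $2/3$, and the others have mean $1/3$. Then

$$\operatorname{osc}(\log G_{j,t})\le\log4,\qquad H_t^2(x,x')=1/9\quad(x\ne x').$$

Let $v_{i,t}=\operatorname{osc}(\log\widehat\eta_{i,t})$ and $V=\log(d/\epsilon)$. Mixing with the uniform law cannot increase this oscillation, and it leaves mass at least $\epsilon/d$ on each state. Therefore $v_1=0$ and

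$$v_{i,t+1}\le\min\{V,\ (Bv_t)_i+\gamma b_{ij}\log4\}. \tag{12}$$

*First bound.* Take $d=2$ and $\epsilon=0$, so that $V=\infty$. For $t\le T=\lfloor nb_*\rfloor+1$, averaging (12) gives

$$\bar v_t\le(t-1)\frac{\gamma\log4}{n}\le\log4 .$$

Node $i$ gives the wrong state mass at least $e^{-v_{i,t}}/2$. By Jensen's inequality, $s_t\ge1/72$. Since $I_T\le\log2$, Lemma 1 yields

$$\mathsf S\ge\frac{nb_*}{72\log2}\ge\frac{(1-\lambda)(1+\Theta)}{72\log2}.$$

This also settles the case $\Theta=0$.

*Second bound.* Suppose $\Theta>0$, and take

$$\epsilon=\frac1{2+\Theta},\qquad d=\lceil\epsilon^{-19}\rceil,\qquad T=\lfloor\Theta/8\rfloor+1 .$$

Define $y_i=1-Z_{ij}/Z_{jj}$. The matrix $Z$ is positive semidefinite, has zero row sums, and has $Z_{jj}$ as its largest diagonal entry. Hence $0\le y\le2$, $\bar y=1$ and $y_j=0$. The identity $BZ=Z-(B-J)$ gives

$$(By)_i=y_i+\frac{nb_{ij}-1}{\Theta}. \tag{13}$$

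Let $\sigma_i=\gamma b_{ij}\log4$ if $y_i>1/2$, and let $\sigma_i=0$ otherwise. By symmetry of $B$ and (13),

$$\sum_{i:\,y_i>1/2}b_{ij}\le2(By)_j\le\frac{2nb_*}{\Theta}.$$

It follows that $\bar\sigma\le2\log4/\Theta\le3/\Theta$.

We claim that $v_t\le\psi_t$, where

$$\psi_t=\frac{2V}3\Big(2-y+\frac{t-1}\Theta\Big)+\sum_{k=0}^{t-2}B^k\sigma .$$

The claim holds for $t=1$ because $\psi_1\ge0$. Suppose it holds at time $t$.

- If $y_i\le1/2$, then $v_{i,t+1}\le V\le\psi_{i,t+1}$.
- If $y_i>1/2$, then (12) and (13) give $v_{i,t+1}\le(B\psi_t)_i+\sigma_i\le\psi_{i,t+1}$.

This proves the claim.

Set $\omega=(\log d)/19$. Then $\omega\ge\log(1/\epsilon)\ge\log2$ and $V\le20\omega$. For $t\le T$,

$$\bar v_t\le\tfrac34V+\tfrac38\le16\omega .$$

By Markov's inequality, at least one ninth of the nodes have $v_{i,t}\le18\omega$. Such a node gives every state mass at most $e^{18\omega}/d=e^{-\omega}\le1/2$. Hence $s_t\ge1/162$. Since $T\ge(1+\Theta)/9$, we obtain $S_T\ge(1+\Theta)/1458$.

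Finally, $T\epsilon\le1$, so the entropy bound gives

$$I_T\le\log d+T\epsilon\big(\log d+\log(e/\epsilon)\big)\le C\log(2+\Theta)$$

for a universal constant $C$. The two estimates prove the second bound. ∎

## VII. Discussion and Related Work

The analysis in [1] follows Del Moral [2] in propagating local errors through a contracting Feynman–Kac semigroup. Recent perturbation results weaken the assumptions of this approach. Del Moral and Gerber [9] allow non-compact spaces and unstable signals, using confinement by the potentials and local minorization. González *et al.* [10] treat misspecified dynamics through a balance identity in total variation. These works control the filtering distribution itself, with constants that depend on the model. Our main bounds control cumulative risks, with constants that do not.

For pooled filters, Battistelli, Chisci and their co-authors proved stability for collectively observable linear systems with any number of consensus steps [4], [5]. A local result for the extended Kalman filter appears in [6]. Bandyopadhyay and Chung [8] analyzed logarithmic pooling for slowly varying likelihoods.

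The closest nonlinear result is that of Kayaalp *et al.* [7]. They study the pooled filter with one iteration and bound its relative entropy from the centralized posterior. They assume finitely many states, bounded log-likelihoods and a Dobrushin coefficient below one. Their proof uses a recursion of the same kind as (6), closed by contraction, and Corollary 2(a) follows that pattern. In Theorem 1 we instead use the recursion to bound the normalizing constants, and then show that these constants control the tracking error. For static parameters, finite-time bounds that reflect the network topology are given in [16], [17].

Several other ingredients are known. The decrease of relative entropy for a wrongly initialized filter is due to Clark, Ocone and Coumarbatch [11]. The identification of cumulative Bayes risk with mutual information is classical [12]. Sharan *et al.* [15] used mutual information to obtain average prediction guarantees without mixing. Exponents below one are known to give information bounds on the Hellinger risk of a posterior [13], [14], and Lemma 2 is a multi-sensor form of that device. Avoiding overcounted information is also a familiar principle in linear data fusion [5], [22].

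To our knowledge, the new results are the model-free tracking bound for pooled filters, the identification of $\Theta$ through upper and lower bounds, and the exact ratio for synchronized filters, together with the failure of max-gossip.

## VIII. Concluding Remarks

We have bounded the cumulative cost of gossip by a network constant times the mutual information, for arbitrary hidden Markov models with conditionally independent sensors. The analysis suggests two changes to the usual design. The gain should be reduced so that no measurement receives an exponent above one. Agreement should be reached by adopting one node's values rather than their maximum.

The results have limits. The bounds of Theorem 1 can differ by a factor $\log(2+\Theta)$, and we have not closed this gap. The lower bounds concern the filters of Section II-B, not all distributed algorithms. The sampling term in Theorem 4 still requires Conditions $(M)$ and $(G)$, although any other estimate of the form (11) could replace it without affecting the gossip constants.

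## References

[1] S. Datta Gupta, M. Coates, and M. Rabbat, "Error propagation in gossip-based distributed particle filters," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 1, no. 3, 2015.

[2] P. Del Moral, *Feynman–Kac Formulae*. New York, NY, USA: Springer, 2004.

[3] O. Hlinka, F. Hlawatsch, and P. Djurić, "Distributed particle filtering in agent networks: A survey, classification, and comparison," *IEEE Signal Process. Mag.*, vol. 30, no. 1, pp. 61–81, 2013.

[4] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, no. 3, pp. 707–718, 2014.

[5] G. Battistelli, L. Chisci, G. Mugnai, A. Farina, and A. Graziano, "Consensus-based linear and nonlinear filtering," *IEEE Trans. Autom. Control*, vol. 60, no. 5, pp. 1410–1415, 2015.

[6] G. Battistelli and L. Chisci, "Stability of consensus extended Kalman filter for distributed state estimation," *Automatica*, vol. 68, pp. 169–178, 2016.

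[7] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565, 2022.

[8] S. Bandyopadhyay and S.-J. Chung, "Distributed Bayesian filtering using logarithmic opinion pool for dynamic sensor networks," arXiv:1712.04062, 2017.

[9] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[10] F. González, Ö. D. Akyildiz, D. Crisan, and J. Míguez, "An operator-theoretic analysis of nonlinear filtering under model misspecification," arXiv:2607.11378, 2026.

[11] J. M. C. Clark, D. Ocone, and C. Coumarbatch, "Relative entropy and error bounds for filtering of Markov processes," *Math. Control Signals Syst.*, vol. 12, pp. 346–360, 1999.

[12] A. R. Barron, "Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems," in *Bayesian Statistics 6*. Oxford, U.K.: Oxford Univ. Press, 1999.

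[13] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, no. 5, pp. 2180–2210, 2006.

[14] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, no. 1, pp. 39–66, 2019.

[15] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. ACM Symp. Theory Comput. (STOC)*, 2018.

[16] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," *IEEE Trans. Autom. Control*, vol. 61, no. 11, pp. 3256–3268, 2016.

[17] A. Nedić, A. Olshevsky, and C. A. Uribe, "Distributed learning for cooperative inference," arXiv:1704.02718, 2017.

[18] P. Del Moral, M. Ledoux, and L. Miclo, "On contraction properties of Markov kernels," *Probab. Theory Related Fields*, vol. 126, pp. 395–420, 2003.

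[19] R. van Handel, "Observability and nonlinear filtering," *Probab. Theory Related Fields*, vol. 145, pp. 35–74, 2009.

[20] M. Klaas, N. de Freitas, and A. Doucet, "Toward practical N² Monte Carlo: The marginal particle filter," in *Proc. Conf. Uncertainty Artif. Intell. (UAI)*, 2005.

[21] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[22] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. Amer. Control Conf. (ACC)*, 1997.
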